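\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\title{The Second-Order Term of Online Checkpointing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online checkpointing algorithm stores $k$ past states of a running computation and may replace any of them by the current state. Its efficiency is the worst ratio between its longest gap and the gap of a uniform partition.

Bar-On et al.\ proved that the optimal efficiency $q_k$ tends to $\ln4$. Their lower and upper bounds approach this limit at the rates $1/k$ and $1/\log k$, respectively.

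We show that for all $k\ge2$,
\[
q_k=\ln4+\frac{c_*\sqrt{W(k)}+O\big(W(k)^{1/4}\big)}{k},
\]
where $c_*\approx0.5365$ is explicit and $W(k)=\sum_{j\ge1}\operatorname{dist}(k/2^j,\Z)$ is within a constant factor of the number of runs of ones in the binary expansion of $k$. This determines the second-order term, with its constant, whenever $W(k)\to\infty$. In particular $q_k\le\ln4+O(\sqrt{\log k}/k)$ for all $k$, and this order is exact for almost all $k$.
\end{abstract}

\section{Introduction and Notation}

A long computation can be returned to an earlier state by resuming it from a saved copy, called a \emph{checkpoint}. The work this takes is the distance from that copy to the requested state. When only a few copies fit in memory, and neither the request nor the length of the computation is known in advance, the copies should cover the past evenly at every moment. Rollback strategies go back at least to~\cite{CR72}. We use the model suggested in~\cite{APS13} and developed in~\cite{BDNS13,BDD20}.

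A \emph{$k$-checkpoint algorithm} has an unbounded sequence of times $0<t_1<t_2<\cdots$. It begins with checkpoints at $t_1,\ldots,t_k$. At each time $t_i$ with $i>k$ it performs an \emph{update}, which removes one checkpoint and places a new one at $t_i$. At time $T\ge t_k$ the checkpoints cut $[0,T]$ into $k+1$ subintervals. The algorithm is \emph{$q$-efficient} if, for every such $T$, all of them have length at most $qT/(k+1)$. We write $q_k$ for the infimum of the achievable $q$.

Ahlroth, Pottonen and Schumacher~\cite{APS13} showed that $1+1/k\le q_k\le2$. Bringmann, Doerr, Neumann and Sliacan~\cite{BDNS13} proved $q_k\ge2-\ln2-o(1)$, and gave an algorithm \textsc{Binary} of efficiency $\ln4+O(1/\log k)$ when $k$ is a power of two. Bar-On, Dinur, Dunkelman, Hod, Keller, Ronen and Shamir~\cite{BDD20} extended it to an algorithm \textsc{Recursive} for every $k$, and proved that $\ln 4$ is the limit. To our knowledge their bounds are the best available for general $k$. For large even $k$ they read
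\[
\Big(1+\frac{1-\ln2}{k}-\frac{\ln2}{k^2}\Big)\ln4\ \le\ q_k\ \le\ \Big(1+\frac3{\log_2k}\Big)\frac{k+1}{k}\ln4 .
\]

In this paper we improve both sides. Let $\|x\|$ be the distance from $x$ to the nearest integer, and put $W(x)=\sum_{j\ge1}\|x/2^j\|$. Let $Z$ be a standard normal variable, and define $\zeta\approx0.1441$ by $\Pr[Z>\zeta]=1/\ln2-1$. We prove that for all $k\ge2$,
\begin{equation}\label{eq:main}
q_k=\ln4+\frac{c_*\sqrt{W(k)}+O\big(W(k)^{1/4}\big)}{k},
\qquad c_*=\frac{2\ln^22}{\sqrt\pi}\,e^{-\zeta^2/2}\approx0.5365,
\end{equation}
with an absolute implied constant. The speed of convergence thus depends on the binary digits of $k$. When $W(k)$ is bounded, as for powers of two, \eqref{eq:main} says that $q_k=\ln4+O(1/k)$, without identifying a constant. On a set of $k$ of density one it gives $q_k-\ln4\sim(c_*/2)\sqrt{\log_2k}/k$.

The idea is as follows. A good algorithm halves the density of its checkpoints each time it looks back by a factor of two. Every such scale has a rounding error, and the total error fluctuates like a Gaussian whose variance has order $W(k)$. The algorithm can absorb a peak by having updated slightly faster, and can use a trough to update slightly slower. The two adjustments have different prices, and $\zeta$ is the quantile that balances them.

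Several ingredients come from earlier work. Our algorithm keeps the dyadic hierarchy of \textsc{Binary} and \textsc{Recursive}; the variable pace is new. The quantity $W(k)$ is the unnormalized discrepancy of the first $k$ van der Corput points, whose extremal and typical sizes are known~\cite{BF77,DLP05}. Our normal approximation follows the martingale method used in~\cite{CR07,HNVZ13}. The lower bound tests against an auxiliary function, in the tradition of Roth~\cite{Roth54}, and controls its primitive through second differences, as in~\cite{Zyg45}.

\medskip
Section~\ref{sec:basic} collects the basic tools. Section~\ref{sec:upper} constructs the algorithm. Section~\ref{sec:lower} proves a matching bound for all algorithms and derives~\eqref{eq:main} and its consequences. Section~\ref{sec:end} lists open problems.

\section{Basic Observations}\label{sec:basic}

All implied constants are absolute. We write $x^\pm=\max\{\pm x,0\}$ and $\sigma(k)=\sqrt{2W(k)}$. For a periodic function $f$ we write $\E f$ for its mean and $\|f\|_p=(\E|f|^p)^{1/p}$.

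For a $q$-efficient $k$-checkpoint algorithm with $q<k+1$, put
\[
b=\frac q{k+1},\qquad G=\frac1{1-b},\qquad h=\ln G,\qquad \Lambda=\frac{\ln2}h,\qquad U=k-2\Lambda .
\]
The constraint on the last subinterval gives $t_{i+1}\le Gt_i$ for $i\ge k$. We call $U$ the \emph{surplus}. Adding a checkpoint that is never updated preserves $b$ and increases $U$ by one.

\begin{property}\label{p:surplus}
We always have $U\ge-1$. For fixed $k$, $q$ is an increasing function of $U$. If $k$ is large and $|U|\le\sqrt k$, then $q=\big(1+(U+O(1))/k\big)\ln4$.
\end{property}
\begin{proof}
The last corollary of~\cite[Section~5]{BDD20} states that $(1-q_k/(k+1))^{-k/2}\ge2$ for even $k$. This means $U\ge0$. For odd $k$, add a checkpoint. The remaining claims follow from $q=(k+1)(1-4^{-1/(k-U)})$.
\end{proof}

\begin{property}\label{p:W}
The function $W$ is subadditive and $1$-Lipschitz. For integers $k\ge2$ we have $W(2k)=W(k)$, $1\le W(k)=O(\log k)$, and $\sum_{j\ge1}\|k/2^j\|^{1/4}=O(W(k))$.
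\end{property}
\begin{proof}
Write $y_j=\|k/2^j\|$, so that $y_0=0$ and
\begin{equation}\label{eq:tent}
y_{j-1}=\min\{2y_j,\,1-2y_j\}.
\end{equation}
Considering $y_j>1/4$ and $y_j\le1/4$ separately gives $y_j^{1/4}\le3y_j+(y_{j-1}/2)^{1/4}$. Summing proves the last claim. The others follow from the definition, using $y_j\ge2^{-j}$ for odd $k$ and $j\ge1$.
\end{proof}

The two prices mentioned in the introduction are described by
\[
\alpha=\ln4-1,\qquad\beta=1-\ln2,\qquad\Gamma(x)=\alpha x^++\beta x^-=(\ln2)x^+-\beta x .
\]
Note that $\alpha+2\beta=1$. The convex function $z\mapsto\E\,\Gamma(Z-z)$ has derivative $\beta-\ln2\cdot\Pr[Z>z]$, which vanishes at $\zeta$. Hence
\begin{equation}\label{eq:kappa}
\kappa:=\min_z\E\,\Gamma(Z-z)=\E\,\Gamma(Z-\zeta)=\frac{\ln2}{\sqrt{2\pi}}\,e^{-\zeta^2/2}\approx0.2737 .
\end{equation}
We will show that the optimal surplus is $\kappa\sigma(k)+O(\sqrt{\sigma(k)})$.

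Both bounds use a normal approximation for sums of square waves. Let $r_j$ be the $2^j$-periodic function equal to $1$ on $[0,2^{j-1})$ and to $-1$ on $[2^{j-1},2^j)$.

\begin{lemma}\label{l:clt}
Given reals $\phi_1,\ldots,\phi_J$, put, for $1\le j<J$,
\[
g_j(t)=\tfrac12\big(r_j(t-\phi_j)-r_j(t-\phi_{j+1})\big),\qquad p_j=2\big\|(\phi_{j+1}-\phi_j)/2^j\big\| .
\]
Let $X=\sum_jg_j$ and $\tau^2=\sum_jp_j$. Then $\E g_j^2=p_j$, $\E X=0$ and $\|X\|_2=\tau$. Moreover, every $1$-Lipschitz $f$ satisfies $\E f(X)=\E f(\tau Z)+O(1+\sqrt\tau)$.
\end{lemma}
\begin{proof}
We have $g_j(t+2^{j-1})=-g_j(t)$, and $|g_j|$ is the indicator of an arc of density $p_j$ modulo $2^{j-1}$. Take $t$ uniform in $[0,2^J)$ and reveal $t\bmod2^j$ for $j=0,1,\ldots$ in turn. Before step $j$ the value $|g_j|$ is known, and if it is nonzero then the sign of $g_j$ is uniform. So the $g_j$ are martingale differences, and the moments are as stated.

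Let $Q=\sum_j|g_j|$. The integral of $|g_i|-p_i$ over any interval is at most $p_i2^{i-1}$ in absolute value. Therefore $|\operatorname{Cov}(|g_i|,|g_j|)|\le p_i2^{i-j}$ for $i<j$, and $\operatorname{Var}Q\le3\tau^2$.

Continue the sequence $(g_j)$ by independent uniform signs, and let $X'$ be the sum of its first $n=\lceil\tau^2\rceil$ nonzero terms. Then $X'$ is a sum of $n$ independent uniform signs. Orthogonality of martingale differences gives $\E(X-X')^2=\E|Q-n|\le\sqrt3\,\tau+1$. Finally, the mean central limit theorem~\cite[Theorem~1.1]{Gol10}, applied to uniform signs, says that $|\E f(X')-\E f(\sqrt nZ)|\le1$. Since $|\sqrt n-\tau|\le1$, the lemma follows.
\end{proof}

\section{Second-Order Optimal Upper Bounds}\label{sec:upper}

In this section we describe a family of algorithms whose update times are nearly geometric, and then choose the deviation from a geometric sequence.

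\subsection{A dyadic algorithm with variable pace}

Fix a large integer $L$, and put $J=\lfloor\log_2L\rfloor$ and $\gamma=(\ln2)/L$. A \emph{block of level $j$}, for $0\le j\le J$, is an interval $v=[i2^j,(i+1)2^j]$ with $i\in\Z$. Its center is denoted $m_v$. Each point of $\frac12\Z$ is either the center of exactly one block or a multiple of $2^J$. In the latter case we call it a \emph{top point}.

A \emph{control} is a $2^J$-periodic step function $s$ with $|s|\le\sqrt L$. Let $s_v$ be its average on $v$. The \emph{expiry} of a block $v$ of level $j$ is
\[
d_v=m_v+jL-s_v+4^j/L .
\]
The \emph{load} and the \emph{drift} of $s$ are
\begin{align*}
K_s(t)&=\#\{v:m_v\le t<d_v\}+\#\{m\in2^J\Z:m\le t<m+(J+3)L\},\\
\delta(s)&=\gamma\sup_t\Big|\int_0^t(s-\E s)\Big| .
\end{align*}

\begin{proposition}\label{p:realize}
If $L$ is large, $s$ is a control and $k\ge\sup K_s+4\delta(s)+4$, then there is a $k$-checkpoint algorithm with surplus at most $k-2L+\ln4\cdot\E s$.
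\end{proposition}
\begin{proof}
Write $\delta=\delta(s)$. Take $h=\gamma e^{\gamma\E s}$ and $b=1-e^{-h}$, so that $2\Lambda=2Le^{-\gamma\E s}\ge2L-\ln4\cdot\E s$. Put
\[
T(t)=\exp\Big(\gamma t-\gamma^2\int_0^t(s-\E s)\Big).
\]
The \emph{candidates} are the times $T(m)$ for $m\in\frac12\Z$. Consecutive candidates have ratio $e^{(1/2+o(1))\gamma}\le G$. Attach to $T(m_v)$ the interval $T(v)$. For a top point $m$, attach to $T(m)$ the interval $[0,T(m+2^J)]$. The attached intervals form a laminar family, and each lies in an increasing chain of unbounded length. The interval attached to a nonzero endpoint of a member strictly contains that member, while the interval attached to an interior candidate is contained in it.

At time $T$, call a candidate \emph{essential} if its interval is longer than $bT$, and \emph{needed} if in addition it is at most $T$. The essential candidates cut $[0,\infty)$ into gaps. Each gap is either a maximal attached interval of length at most $bT$, or lies between consecutive candidates $y<y'\le Gy$. In both cases it meets $[0,T]$ in length at most $bT$. So it suffices to store the needed candidates.

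We now count them. For a block $v$ of level $j$, the logarithm of the ratio of the endpoints of $T(v)$ is
\[
\ell=\gamma2^j\big(1-\gamma(s_v-\E s)\big)\le h2^je^{-\gamma s_v}.
\]
Using $2\sinh(\ell/2)\le\ell e^{\ell^2/24}$, $b\ge he^{-h/2}$, $\ell\le2\gamma2^j$ and $h\le2\gamma$, we get
\[
\frac{|T(v)|}b\le\frac{e^{\gamma(m_v+\delta)}\,2\sinh(\ell/2)}b\le e^{\gamma(d_v+\delta+1)} .
\]
For a top point $m$, the bounds $2^J\le L$ and $1/b\le2L\le2^{J+2}$ give $T(m+2^J)/b\le e^{\gamma(m+(J+3)L+\delta)}$.

Suppose that $T(m)$ is needed at time $e^{\gamma t}$. Then $m\le t+\delta$. If $m\le t-\delta-1$, the estimates above show that it is counted in $K_s(t-\delta-1)$. There are at most $4\delta+3$ other values of $m$. So at most $k-1$ candidates are needed at any time.

Start at time $T(0)$ with the needed candidates, $T(0)$ itself, and arbitrary earlier times in the unused positions. At each later candidate, update a checkpoint that is not needed. A past time that is not needed never becomes needed, so all needed candidates are always stored.
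\end{proof}

\subsection{Analyzing the algorithm}

\begin{proposition}\label{p:control}
For large $L$ and $\sigma=\sigma(L)$, there is a control $s^*$ with
\[
\sup K_{s^*}\le2L+\zeta\sigma+2,\qquad\delta(s^*)=O(\sqrt\sigma),\qquad\zeta\sigma+\ln4\cdot\E s^*\le\kappa\sigma+O(\sqrt\sigma).
\]
\end{proposition}

\begin{theorem}\label{t:upper}
For every large $k$ there is a $k$-checkpoint algorithm with surplus at most $\kappa\sigma(k)+O(\sqrt{\sigma(k)})$.
\end{theorem}
\begin{proof}
For each large $L$, Propositions~\ref{p:realize} and~\ref{p:control} give an algorithm with $k_L=2L+\zeta\sigma(L)+O(\sqrt{\sigma(L)})$ checkpoints and surplus at most $\kappa\sigma(L)+O(\sqrt{\sigma(L)})$. Take the largest $L$ with $k_L\le k$. By Property~\ref{p:W}, $k-k_L<k_{L+1}-k_L=O(\sqrt{\sigma(L)})$. Also $|W(k)-W(L)|\le|k-2L|=O(\sigma(L))$, whence $\sigma(k)=\sigma(L)+O(1)$. Now add $k-k_L$ idle checkpoints.
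\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:control}]
We build a control whose load exceeds the target by an amount that is small in mean square, and then remove the overflow. Put $z=\zeta\sigma$.

\smallskip\noindent\emph{Step 1: the unperturbed load.}
Let $K^0$ be the load obtained when each $d_v$ is replaced by $m_v+jL$. For $0\le j<J$, a point $m$ with $jL\le t-m<(j+1)L$ is counted in $K^0(t)$ exactly when $m\in2^j\Z$. Only $O(1)$ older points are counted. Thus $K^0=2L+D+O(1)$, where
\[
D(t)=\sum_{j=0}^{J-1}\xi_j(t-jL),\qquad\xi_j(t)=\Big\lfloor\frac t{2^j}\Big\rfloor-\Big\lfloor\frac{t-L}{2^j}\Big\rfloor-\frac L{2^j}.
\]
Each $\xi_j$ is a centered indicator, with $|\xi_j|\le1$ and $\E\xi_j^2\le y_j:=\|L/2^j\|$. Since $2\lfloor t/2^j\rfloor-\lfloor t/2^{j-1}\rfloor=(r_j(t)-1)/2$, we have
\begin{equation}\label{eq:DX}
2D(t+L)-D(t)=X(t)+O(1),
\end{equation}
where $X$ is the sum in Lemma~\ref{l:clt} for $\phi_j=(j-1)L$. Its variance is $\sum_{j<J}2y_j=\sigma^2-O(1)$.

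\smallskip\noindent\emph{Step 2: the main control.}
By Property~\ref{p:W}, only $O(\sigma^4)$ indices have $y_j\ge\sigma^{-8}$, and the others satisfy $\sum\sqrt{y_j}\le\sigma^{-2}\sum y_j^{1/4}=O(1)$. Let $S=2^n$ be the least power of two exceeding a sufficiently large constant multiple of $\sigma^4$. Let $\bar D$ consist of those terms of $D$ with $y_j\ge\sigma^{-8}$ and $S^3\le2^j\le L/S$. The latter condition excludes $O(n)$ terms, so $\|D-\bar D\|_2=O(n)$. Define
\[
V(t)=\max\big\{\bar D(t)-z,\ \tfrac12(\bar D(t-L)-z)\big\},\qquad s(t)=2V(t+L)-V(t).
\]
By the choice of $S$, the functions $\bar D$, $V$ and $s$ are bounded in absolute value by $S=O(\log^2L)$. The control $s$ has a period at most $L/S$, and on average it has $O(S^{-3})$ jumps per unit length. Since $\E\bar D=0$,
\[
\E s=\E V=-\tfrac z2+\tfrac12\E\big(2\bar D(t+L)-\bar D(t)-z\big)^+ .
\]
Hence~\eqref{eq:DX}, Lemma~\ref{l:clt} and~\eqref{eq:kappa} give
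\begin{equation}\label{eq:price}
z+\ln4\cdot\E s=\E\,\Gamma(X-z)+O(n)=\kappa\sigma+O(\sqrt\sigma).
\end{equation}

\smallskip\noindent\emph{Step 3: the overflow.}
Call $t$ \emph{calm} if, for each $0\le j\le n$, the control $s$ is constant within distance $10S$ of $t-jL$. The other times have density $O(nS^{-2})$.

Consider the contribution of each level to $K_s(t)-K^0(t)$, noting that $4^j/L\le1$ for $j\le n$. At a calm time, level $0$ contributes $s(t)^-+O(1)$. At such a time the nearby expiries of level $j$, for $1\le j\le n$, are all shifted equally, so this level contributes $-2^{-j}s(t-jL)+O(1)$. The sum over $j\le n$ telescopes to
\[
s(t)^--V(t)+O(n)=-\min\{V(t),2V(t+L)\}+O(n)\le z-\bar D(t)+O(n).
\]
At any other time these levels contribute $O(S)$ in total.

A level $j>n$ contributes at most the number $N_j(t)$ of its blocks with $0\le t-m_v-jL<S+4^j/L$. Here $N_j\le2$ and $\E N_j=S/2^j+2^j/L$, so $\sum_{j>n}\|N_j\|_2=O(1)$. Altogether $K_s\le2L+z+R$, where, for a suitable constant $c\ge1$,
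\[
R=\Big\lceil cn+|D-\bar D|+\sum_{j>n}N_j+cS\cdot\mathbf1_{\text{not calm}}\Big\rceil .
\]
This function is $2^J$-periodic, with $\E R^2=O(n^2)$ and $\sup R=O(\log^2L)$.

\smallskip\noindent\emph{Step 4: removing the overflow.}
For every $t$, at least $R=R(t)$ blocks of level $1$ expire in $(t,t+6R]$. Indeed, if $R\ge S$, take those with $m_v+L\in(t+2R,t+4R]$. If $R<S$, then $t$ is calm, and the expiries of level $1$ run through $(t,t+2S]$ with spacing $2$. All these blocks are counted in $K_s(t)$, as $L$ is large.

Choose $t_0$ such that the average of $R^2$ on $t_0+\Z$ is at most $\E R^2$. For each $t\in t_0+\Z$ select $R(t)$ blocks as above, making the selections $2^J$-periodic, and add $6R(t)$ to $s$ on each selected block. Let $s^*\ge s$ be the result of all these additions. No expiry increases, and the blocks selected for $t$ now expire by time $t$. So $K_{s^*}\le2L+z$ on $t_0+\Z$. The load grows by at most $2$ in a unit of time, so $K_{s^*}\le2L+z+2$ everywhere.

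Each block is selected $O(\sup R)$ times. Thus $|s^*|=O(\log^4L)$, and $s^*$ is a control. Finally,
\[
\E(s^*-s)\le12\,\E R^2=O(n^2),\qquad\delta(s^*)\le\gamma\cdot2S\cdot\frac LS+\gamma2^J\,\E(s^*-s)=O(n^2).
\]
Since $n^2=O(\sqrt\sigma)$, the proposition follows from~\eqref{eq:price}.
\end{proof}

\section{Second-Order Optimal Lower Bounds}\label{sec:lower}

We now match Theorem~\ref{t:upper}. No periodicity or other structure is assumed of the algorithm.

\begin{theorem}\label{t:lower}
Every $k$-checkpoint algorithm has surplus at least $\kappa\sigma(k)-O(\sqrt{\sigma(k)})$.
\end{theorem}

Write $\sigma=\sigma(k)$. By Property~\ref{p:surplus} we may assume that $\sigma$ exceeds a large constant and that $-1\le U\le\sigma$. Then $k$ is large and $\Lambda=(1/2+o(1))k$. Put
\[
\eps=\sigma^{-1/2},\qquad M=\eps\Lambda,\qquad J=\lfloor\log_2(\eps^3\Lambda)\rfloor,\qquad P=2^J .
\]
Throughout the proof, times and lengths are measured on the scale $t=\log_GT$. Consecutive updates are then at distance at most $1$.

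\subsection{The merge forest and its cost}

View an update as first inserting the new checkpoint, which creates an interval of length at most $1$, and then removing an old one, which merges two adjacent intervals. The intervals that ever appear form a laminar family. The maximal ones of length at most $M$ tile a half-line. Take a long run of consecutive such intervals, all later than the initial checkpoints, and call them \emph{roots}. After a translation they tile $[0,Y]$. We take $Y$ sufficiently large in terms of $k$.

The \emph{nodes} are defined recursively. Every root is a node. A node $v$ of length $\lambda_v\le\sqrt2$ is a \emph{leaf}. Any other node is \emph{internal}, and the two intervals $v',v''$ that were merged to form it are nodes, its left and right children. We abbreviate their lengths to $\lambda',\lambda''$. Let $l_v$ and $m_v$ be the left endpoint and the midpoint of $v$, and put
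\[
d_v=m_v+\Lambda\log_2\lambda_v .
\]

An interval with midpoint $m$ and length $\lambda\ge1$ has, on the original time scale, length
\[
b\,G^{m+1/2}\,\frac{\sinh(h\lambda/2)}{\sinh(h/2)}\ \ge\ b\,G^{m+\Lambda\log_2\lambda}.
\]
A node with $\lambda_v>1$ was formed by removing a checkpoint $x_v$, which is therefore stored throughout $[x_v,d_v)$. Removing the right endpoint $x$ of a root $w$ creates an interval longer than $M$. That interval contains one of length $M$ with midpoint at least $x-M/2$. So $x$ is stored during all but the first $M/2$ units of
\[
I_w=[\,x-M/2,\ x-M/2+\Lambda\log_2M\,).
\]
All these checkpoints are distinct. We approximate the number stored at time $t$ by
\[
K(t)=\#\{v:m_v\le t<d_v\}+\#\{w:t\in I_w\}.
\]

Next we assign costs. Let $\psi(\lambda)=\ln(4\lambda)$ for $\lambda\ge1/2$, and $\psi(\lambda)=\lambda\ln4$ otherwise. Charge
\[
\begin{array}{ll}
c_u=(\ln\lambda_u)^++\psi(\lambda_u)-\lambda_u\ln4&\text{to each leaf }u,\\[2pt]
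c_v=\ln\lambda_v+\psi(\lambda_v)-\psi(\lambda')-\psi(\lambda'')&\text{to each internal node }v,\\[2pt]
\ln M-\psi(\lambda_w)+4\lambda_w/M&\text{in addition to each root }w,
\end{array}
\]
and let $\CC$ be the total. The terms involving $\psi$ cancel, and we obtain
\begin{equation}\label{eq:identity}
\int K=2\Lambda Y+\frac{\CC}h-\frac{4Y}{hM}.
\end{equation}

The \emph{level} of a node $v$ is the integer $j$ with $2^{j-1/2}<\lambda_v\le2^{j+1/2}$, and its \emph{deviation} is $\theta_v=|\log_2\lambda_v-j|$. An internal node of level $j$ is \emph{balanced} if both children have level $j-1$. This holds whenever the children have equal levels. The next lemma says that a cheap forest is almost dyadic.

\begin{lemma}\label{l:rigid}
All charges are nonnegative. The number of roots, the number of unbalanced internal nodes, $\sum_{\text{leaves}}|\lambda_u-1|$ and $\sum_v\theta_v$ are all $O(\CC)$. Moreover, $\sum_{\text{internal}}|\lambda'-\lambda''|=O(M\CC)$.
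\end{lemma}
\begin{proof}
The additional charge of a root is at least $1$. For $\lambda_w\ge1/2$ it equals $y-\ln y$ with $y=4\lambda_w/M$, and otherwise it is at least $\ln(M/2)$.

If both children of $v$ have length at least $1/2$, then $e^{c_v}=(\lambda'+\lambda'')^2/(4\lambda'\lambda'')\ge1$. If, say, $\lambda'<1/2$, then $\lambda_v>\sqrt2$ and $4^{\lambda'}\le1+2\lambda'$ give
\[
e^{c_v}=\frac{\lambda_v^2}{(\lambda_v-\lambda')4^{\lambda'}}\ge\frac2{(\sqrt2-\lambda')(1+2\lambda')}>1.09 .
\]
Call $v$ \emph{skew} if $|\log_2(\lambda'/\lambda'')|\ge1/4$. In either case a skew node costs at least a positive constant.

As a function of $\lambda$, the cost of a leaf vanishes on $(0,1/2]$. On each of $[1/2,1]$ and $[1,2]$ it is strictly concave and vanishes at both ends. Thus it is nonnegative, and at least a constant times $|\lambda-1|$ on $[0.6,\sqrt2]$. A leaf shorter than $0.6$ is a root or has a skew parent. Hence the sums of $|\lambda_u-1|$ and of $\theta_u$ over the leaves are $O(\CC)$.

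If an internal node $v$ is not skew, then $\theta_v\le\frac23(\theta_{v'}+\theta_{v''})$. For balanced $v$, this is because $\log_2\lambda_v-1$ is a convex combination of $\log_2\lambda'$ and $\log_2\lambda''$ with weights in $[1/3,2/3]$. For unbalanced $v$, it is because $\theta_{v'}+\theta_{v''}\ge3/4$ and $\theta_v\le1/2$. Summing gives $\sum\theta_v\le\frac23\sum\theta_v+O(\CC)$. This bounds $\sum\theta_v$, and with it the number of unbalanced nodes. Finally, $|\lambda'-\lambda''|$ is $O(M(\theta_{v'}+\theta_{v''}))$ for a balanced node and is at most $M$ for any node.
\end{proof}

At most $k$ checkpoints are stored at once. For internal nodes $|x_v-m_v|=|\lambda'-\lambda''|/2$, and at most $Y$ leaves are longer than $1$. So Lemma~\ref{l:rigid} gives
\begin{equation}\label{eq:over}
\int(K-k)^+=O(Y+M\CC).
\end{equation}
Let $I$ be the smallest interval containing $[0,Y]$ and the support of $K$. Since $|I|-Y$ is bounded in terms of $k$, we may assume $k(|I|-Y)\le Y$. Then~\eqref{eq:identity} and~\eqref{eq:over} give
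\[
\int_I(k-K)^++\CC/h\le UY+O(Y/\eps+\eps\Lambda\CC).
\]
As $\eps$ is small and $U\le\sigma$, it follows that $\Lambda\CC=O(\sigma Y)$.

Call a quantity \emph{negligible} if it is $O(\sqrt\sigma\,Y)$. The quantities $Y/\eps$, $\eps\Lambda\CC=M\CC$ and $P\CC/\eps$ are all negligible, and we have shown that
\begin{equation}\label{eq:budget}
UY\ \ge\ \int_I(k-K)^++\frac{\CC}h-O(\sqrt\sigma\,Y).
\end{equation}

\subsection{Reduction to a test function}

\begin{proposition}\label{p:test}
There is a piecewise continuous $\omega:\mathbb R\to[-\beta,\alpha]$ whose primitive $\Omega(t)=\int_{-\infty}^t\omega$ is supported in $[0,Y-\Lambda]$, such that $|\Omega|\le P$ and
\[
\sum_{v\text{ internal}}A_v\ge\kappa\sigma Y-O(\sqrt\sigma\,Y),\qquad\text{where }A_v=2\Omega(d_v-\Lambda)-\Omega(d_{v'})-\Omega(d_{v''}).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $F(t)=2\Omega(t-\Lambda)-\Omega(t)$. It is supported in $[0,Y]$, with $|F|\le3P$ and $-1=-2\beta-\alpha\le F'\le2$. Since $\int F'=0$, \eqref{eq:over} gives
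\begin{equation}\label{eq:dual}
\int F'K=\int_I(-F')(k-K)\le\int_I(k-K)^++O(\sqrt\sigma\,Y).
\end{equation}
On the other hand, $\int F'K=\sum_{\lambda_v>1}(F(d_v)-F(m_v))+O(P\CC)$. Every node other than a root is a child exactly once, so this rearranges to
\begin{equation}\label{eq:split}
\int F'K=\sum_{\text{internal}}A_v+\sum_{\text{leaves}}B_u+\Big[\sum_{\text{leaves}}\Omega(m_u)-\sum_{\text{internal}}F(m_v)\Big]+O(P\CC),
\end{equation}
where $B_u=\Omega(d_u)-\Omega(m_u)$ if $\lambda_u\le1$, and $B_u=2\Omega(d_u-\Lambda)-2\Omega(m_u-\Lambda)$ if $\lambda_u>1$.

The bracket is negligible. Indeed, replacing each $m_v$ by $x_v$ changes it by $O(M\CC)$. The points $x_v$ of the internal nodes are the right endpoints of the leaves, except for those of the roots. There are $Y+O(\CC)$ leaves, so the bracket is $\sum_u(\Omega-F)(m_u)$ up to a negligible error. Inserting the weights $\lambda_u$ changes this sum by $O(P\CC)$. The result is a Riemann sum of an $O(1)$-Lipschitz function, with mesh at most $\sqrt2$. It is therefore within $O(Y)$ of $\int(\Omega-F)=0$.

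Next, $B_u\ge-\alpha|\ln\lambda_u|/h$ if $\lambda_u\le1$, and $B_u\ge-2\beta(\ln\lambda_u)/h$ otherwise. The one-sided derivatives of the leaf cost at $\lambda=1$ are exactly $-\alpha$ and $2\beta$. Hence $B_u\ge-(1+O(\eps))c_u/h$ when $|\lambda_u-1|\le\eps$. There are $O(\CC/\eps)$ other leaves, each with $B_u=O(P)$. So $\sum B_u\ge-\CC/h-O(\sqrt\sigma\,Y)$.

Now~\eqref{eq:dual}, \eqref{eq:split} and Proposition~\ref{p:test} yield $\int_I(k-K)^++\CC/h\ge\kappa\sigma Y-O(\sqrt\sigma\,Y)$. The theorem follows from~\eqref{eq:budget}.
\end{proof}

\subsection{Constructing the test function}

The forest resembles a dyadic grid whose offset changes over time, and $\omega$ has to follow this offset. Let $N=\lfloor Y/\Lambda\rfloor$, and call $\mathcal W_n=[n\Lambda,(n+1)\Lambda)$ the $n$-th \emph{window}. For $0\le n<N$, choose a left endpoint $a_n\in\mathcal W_n$ of a root.

For $1\le j\le J$, the maximal nodes of level at most $j$ tile $[0,Y]$. We call them \emph{$j$-pieces}, and call those of level exactly $j$ \emph{full}. The \emph{defect} of a $j$-piece $v$ is $|\lambda_v2^{-j}-1|$ if it is full, and $\lambda_v2^{-j}$ otherwise. Let $e_{j,n}$ be the total defect of the $j$-pieces that meet $\mathcal W_n$.

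A full piece has defect $O(\theta_v)$. Any other piece is a root or a child of an unbalanced node, and its defects over all $j$ sum to $O(1)$. Each piece meets at most two windows, and each $a_n$ is an endpoint of a $j$-piece. Consequently
\begin{equation}\label{eq:defect}
\sum_{j,n}e_{j,n}=O(\CC)=O(\sigma N),\qquad\big\|(a_{n+1}-a_n)/2^j\big\|\le e_{j,n}+e_{j,n+1}.
\end{equation}

For $J\le n\le N-2$, let $g_{j,n}$, $p_{j,n}$, $X_n$ and $\tau_n$ be as in Lemma~\ref{l:clt} for the phases
\[
\phi_{j,n}=a_{n-j+1}+(j-1)\Lambda,\qquad1\le j\le J .
\]
Put $\eta_n=\sum_{j=1}^{J-1}\big|\,p_{j,n}-2\|k/2^{j+1}\|\,\big|$. Since $\phi_{j+1,n}-\phi_{j,n}=k/2-U/2+a_{n-j}-a_{n-j+1}$, \eqref{eq:defect} gives $\sum_n\eta_n=O(\sigma N)$. Since $2^J$ has order $\eps^3k$, we also have $\tau_n^2=\sigma^2+O(\eta_n+\log\sigma)$.

Call $\mathcal W_n$ \emph{good} if $J\le n\le N-2$ and $\eta_n\le\sigma^2/4$. For large $Y$, all but $O(N/\sigma)$ of the $N$ windows are good. In a good window, $\tau_n\ge\sigma/2$ and $\tau_n=\sigma+O(1+\sqrt{\eta_n})$.

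For a good window let $\tilde g_{j,n}(t)$ be the average of $g_{j,n}$ on $[t,t+2^j\sigma^{-4}]$, and let $\tilde X_n=\sum_j\tilde g_{j,n}$. Let $\Psi(x)$ be $x\sigma^{-3/4}$ clipped to $[-\beta,\alpha]$. By continuity there is a $z_n$ such that the $P$-periodic function $\omega_n=\Psi(\tilde X_n-z_n)$ has mean zero.

Cut each good window into $Q=\lfloor\Lambda/P\rfloor$ consecutive \emph{cells} of length $P$ and a remainder. On the $i$-th cell of $\mathcal W_n$ put
\[
\chi=\min\{1,\ \eps^2i,\ \eps^2(Q+1-i)\},\qquad\omega=\chi\,\omega_n .
\]
Outside the cells put $\chi=\omega=0$. The integral of $\omega$ over each cell is zero, so $|\Omega|\le P$ and $\Omega$ is supported in $[0,Y-\Lambda]$.

\begin{lemma}\label{l:corr}
$\displaystyle\sum_{\mathcal W_n\text{ good}}\int_{\mathcal W_n}\omega X_n\ge\kappa\sigma Y-O(\sqrt\sigma\,Y)$.
\end{lemma}
\begin{proof}
The function $g_{j,n}-\tilde g_{j,n}$ changes sign under translation by $2^{j-1}$, so for fixed $n$ these functions are orthogonal. Its mean square is $O(\min\{p_{j,n},\sigma^{-4}\})$, because $g_{j,n}$ has at most four jumps per period. By Property~\ref{p:W},
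\[
\|X_n-\tilde X_n\|_2^2=O\Big(\eta_n+\sigma^{-3}\sum_j\|k/2^j\|^{1/4}\Big)=O(\eta_n+1).
\]
The function $f(x)=x\Psi(x)$ is $1$-Lipschitz. Using $\E\omega_n=0$ and then Lemma~\ref{l:clt}, we get
\[
\E[\omega_nX_n]=\E f(\tilde X_n-z_n)+O(1+\sqrt{\eta_n})=\E f(\tau_nZ-z_n)+O(\sqrt\sigma+\sqrt{\eta_n}).
\]
Now $f=\Gamma$ outside $[-\sigma^{3/4},\sigma^{3/4}]$, and $|f-\Gamma|\le\sigma^{3/4}$ inside. The variable $\tau_nZ-z_n$ lies in this interval with probability $O(\sigma^{-1/4})$. Hence~\eqref{eq:kappa} gives $\E[\omega_nX_n]\ge\kappa\sigma-O(\sqrt\sigma+\sqrt{\eta_n})$.

The integral over $\mathcal W_n$ is this mean multiplied by $\int_{\mathcal W_n}\chi=(1-O(\eps))\Lambda$. Summing over $n$ finishes the proof, since $\sum_n\sqrt{\eta_n}=O(\sqrt\sigma N)$ by Cauchy--Schwarz.
\end{proof}

The next lemma shows that $\omega$ barely notices the difference between an actual merge and an exactly dyadic one. Write $\Delta(x,x')=2\Omega(\frac{x+x'}2)-\Omega(x)-\Omega(x')$.

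\begin{lemma}\label{l:smooth}
For all $x,x'$ we have $\Delta(x,x')=O(\eps|x-x'|)$. If $x'-x=2^i\le P$ with $i\in\Z$, then for all real $a,a'$,
\[
\Delta(x+a,x'+a')=\Delta(x,x')+O\big(\eps(|a|+|a'|)\big).
\]
\end{lemma}
\begin{proof}
Call $y\le P/\eps$ \emph{admissible} if $y=m2^i$ for integers $i$ and $1\le m\le2/\eps$. We claim that for such $y$,
\begin{equation}\label{eq:shift}
\omega(t+y)-\omega(t)=O(\eps)\qquad\text{for all }t .
\end{equation}
Translation by $y$ preserves $\tilde g_{j,n}$ for $j\le i$. For $j>i$ it changes $\tilde g_{j,n}$ by at most $2\min\{1,\sigma^4m2^{i-j}\}$. So it changes $\tilde X_n$ by $O(\log\sigma)$, and $\omega_n$ by $O(\sigma^{-3/4}\log\sigma)=O(\eps)$. It changes $\chi$ by $O(\eps)$, as it crosses $O(1/\eps)$ cell boundaries. If $t$ and $t+y$ lie in different windows, then $\chi=O(\eps)$ at both. This proves~\eqref{eq:shift}.

Let $x'=x+2\ell$ with $\ell>0$, so that $\Delta(x,x')=\int_x^{x+\ell}\omega-\int_{x+\ell}^{x+2\ell}\omega$. If $\ell>P/\eps$, the first claim follows from $|\Omega|\le P$. Otherwise there is an admissible $y\in[(1-\eps)\ell,\ell]$, and
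\[
\Delta(x,x')=\int_x^{x+\ell}\big(\omega(t)-\omega(t+y)\big)\,dt+O(\eps\ell)=O(\eps\ell).
\]

For the second claim let $\mu=(x+x')/2$. The difference to be estimated is
\[
2\int_\mu^{\mu+(a+a')/2}\omega-\int_x^{x+a}\omega-\int_{x'}^{x'+a'}\omega .
\]
By~\eqref{eq:shift}, translating the last two ranges so that they start at $\mu$ changes this by $O(\eps(|a|+|a'|))$. The result is $\Delta(\mu+a,\mu+a')$, to which the first claim applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:test}]
For $1\le j\le J$ let
\[
f_j(x)=\Delta\big(x+2^{j-2}+(j-1)\Lambda,\ x+3\cdot2^{j-2}+(j-1)\Lambda\big).
\]
This is the value of $A_v$ for a node $v=[x,x+2^j]$ with equal children. By Lemma~\ref{l:smooth}, $f_j$ is $O(\eps)$-Lipschitz and $|f_j|=O(\eps2^j)$. We transform $\sum A_v$ into the sum of Lemma~\ref{l:corr} in three steps, each with a negligible error.

\smallskip\noindent\emph{Step 1: making each merge exact.}
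Call an internal node \emph{regular} if it is balanced and $\vartheta_v:=\theta_{v'}+\theta_{v''}\le\eps$. We always have $|A_v|\le4P$. There are $O(\CC/\eps)$ irregular internal nodes, so they may be discarded. Balanced nodes of the same level do not overlap, so only $O(Y/P)$ have level above $J$. They may be discarded too.

Let $v$ be regular of level $j\le J$. Then $d_{v'}$ and $d_{v''}$ are within $O(\Lambda\vartheta_v)$ of the two arguments in the definition of $f_j(l_v)$. Moreover,
\[
d_v-\Lambda-\frac{d_{v'}+d_{v''}}2=\frac{\lambda''-\lambda'}4+\frac\Lambda2\log_2\frac{(\lambda'+\lambda'')^2}{4\lambda'\lambda''}=O(P\vartheta_v+\Lambda\vartheta_v^2)=O(\eps\Lambda\vartheta_v).
\]
Lemma~\ref{l:smooth} therefore gives $A_v=f_j(l_v)+O(\eps\Lambda\vartheta_v)$. These errors sum to $O(\eps\Lambda\CC)$.

A node of level $j$ is a full $j$-piece unless its parent also has level $j$, in which case that parent is unbalanced. So the regular nodes of levels $1,\ldots,J$ and the full pieces differ in $O(\CC/\eps)$ nodes. Up to a negligible error, $\sum A_v$ thus equals the sum of $f_j(l_v)$ over all $j$ and all full $j$-pieces $v$. Pieces with $l_v\ge N\Lambda$ contribute zero.

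\smallskip\noindent\emph{Step 2: moving the pieces to a grid.}
Fix $j$ and $0\le n<N$. Number the full $j$-pieces with $l_v\in\mathcal W_n$ consecutively from left to right, using $0,1,\ldots$ for those with $l_v\ge a_n$ and negative integers for the rest. Adding up the lengths of the pieces between $a_n$ and piece number $i$ shows that $|l_v-a_n-i2^j|\le2^je_{j,n}$ for that piece.

All $j$-pieces have length $O(2^j)$. The same count, carried to the two ends of the window, shows that the set of numbers used differs from $\{i:a_n+i2^j\in\mathcal W_n\}$ in $O(1+e_{j,n})$ elements. The latter set has $O(\Lambda/2^j)$ elements. The two bounds on $f_j$ now give
\[
\sum_{\substack{v\text{ full }j\text{-piece}\\ l_v\in\mathcal W_n}}f_j(l_v)=\sum_{x\in(a_n+2^j\Z)\cap\mathcal W_n}f_j(x)+O(\eps\Lambda e_{j,n}+2^j).
\]
By~\eqref{eq:defect}, the errors sum to $O(\eps\Lambda\CC+PN)$.

\smallskip\noindent\emph{Step 3: summing over the grid.}
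The $2^j$-periodic function $H_j=(r_j-r_{j-1})/2$ takes the values $0,1,-1,0$ on the four quarters of $[0,2^j)$. Hence the last sum over $x$ equals
\[
\int_{\mathcal W_{n+j-1}}\omega(t)\,H_j\big(t-a_n-(j-1)\Lambda\big)\,dt+O(2^j).
\]
Sum over $j$ and $n$ and collect the terms by window. In a good window $\mathcal W_n$, the function $\omega(t)$ is multiplied by $\sum_{j=1}^JH_j(t-\phi_{j,n})=X_n(t)+O(1)$. In the other windows $\omega$ vanishes. The errors total $O(Y)$, and Lemma~\ref{l:corr} completes the proof.
\end{proof}

\subsection{The optimal efficiency}

\begin{corollary}\label{c:main}
Formula~\eqref{eq:main} holds for all $k\ge2$.
\end{corollary}
\begin{proof}
For large $k$, combine Theorems~\ref{t:upper} and~\ref{t:lower} with Property~\ref{p:surplus}, and note that $c_*=\sqrt2\,\kappa\ln4$. Since $W(k)\ge1$, the error term absorbs the finitely many other $k$.
\end{proof}

\begin{corollary}
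\begin{enumerate}
\item[(i)] On a set of integers $k\ge2$, we have $q_k=\ln4+O(1/k)$, with a constant depending on the set, if and only if their binary expansions have a bounded number of runs of ones.
\item[(ii)] On a set of density one, $q_k=\ln4+(c_*/2+o(1))\sqrt{\log_2k}/k$.
\item[(iii)] $\limsup_{k\to\infty}\,(q_k-\ln4)\,k/\sqrt{\log_2k}=c_*/\sqrt3$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Corollary~\ref{c:main} these reduce to known facts about $W$ (see~\cite{BF77,DLP05}), whose short proofs we include.

(i) Suppose $k$ has $\rho$ runs of ones. Each run is a difference of two powers of two, and $W(\pm2^i)=1$, so $W(k)\le2\rho$. The digits $01$ at the top of each run give a term $\|k/2^j\|\ge1/4$, so $W(k)\ge\rho/4$.

(ii) For a uniform integer $k\in[0,2^m)$, the mean of $W(k)$ is $m/4+O(1)$. Changing one digit changes $W$ by at most $1$, so the variance is $O(m)$ by the Efron--Stein inequality. Now apply Chebyshev's inequality.

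(iii) By~\eqref{eq:tent}, $y_{j-1}+2y_j\le1$. Summing gives $3W(k)\le\log_2k+O(1)$. For $k=(4^m-1)/3$ we have $y_j=1/3+O(2^{-j})$ for $1\le j\le2m$, so this bound is attained up to $O(1)$.
\end{proof}

\section{Concluding Remarks and Open Problems}\label{sec:end}

We have determined $q_k-\ln4$ up to a factor $1+o(1)$ along every sequence of $k$ whose number of binary runs tends to infinity, and shown that it is $O(1/k)$ when this number stays bounded. We did not compute the implied constants, so the result gives no new numerical values for small $k$. Two questions remain. Does $k(q_k-\ln4)$ converge along the powers of two? And can the error $O(W(k)^{1/4})$ in~\eqref{eq:main} be replaced by $O(1)$?

\end{document}
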